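\documentclass[aps,preprint,amsmath,amssymb]{revtex4-2}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Every latent spectrum is compatible with a Beta density of pairwise correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When many variables combine $m$ latent features with independent Gaussian weights, their pairwise correlations follow a symmetric Beta density. Fitting this density has been proposed as a way to count the features. We ask what a perfect fit implies when the weights are not known to be Gaussian. We prove that it fixes the sum of squares of the normalized eigenvalues of the correlation matrix, and nothing else about them. Every spectrum, of finite or infinite rank, is realized by an explicit model whose correlations are exactly Beta distributed. The ambiguity persists at every sample size and noise level. We also find the sharp integrability condition on the weights under which the fit bounds the number of features, and we determine all feature counts for which each separate row of the correlation matrix can be Beta distributed.
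\end{abstract}

\maketitle

\emph{Introduction.}
A recording of many neurons, genes or pixels is often summarized by two plots: the histogram of pairwise correlations and the ranked eigenvalues of the correlation matrix. Both are used to judge how many latent features drive the data. Fleig and Nemenman~\cite{FN} studied both in a model where each variable combines $m$ features with independent Gaussian weights. Without noise, and with many observations, the correlations have the symmetric Beta density
\begin{equation}\label{eq:beta}
\beta_m(\rho)\propto(1-\rho^2)^{(m-3)/2},\qquad -1<\rho<1 .
\end{equation}
This density is U-shaped for $m=2$, flat for $m=3$ and semicircular for $m=4$. They proposed reading $m$ from the histogram, and using the histogram together with the eigenvalues to assess the model. In later work they fitted a sparse variant to the correlations of image patches and predicted the eigenvalues from the fit~\cite{FN2}. Some estimators of intrinsic dimension also rest on Eq.~\eqref{eq:beta}~\cite{Erba,ABID}.

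This raises a converse question. If the density of correlations is exactly $\beta_m$, which eigenvalues can the correlation matrix have? One constraint is familiar: the mean squared correlation fixes the sum of squared eigenvalues~\cite{Mazzucato,ABID}. But Eq.~\eqref{eq:beta} prescribes all higher moments too, and there is reason to expect these to be restrictive. Jiang and Pham proved that if two independent draws from a law on the unit sphere of $\mathbb R^m$ have a $\beta_m$ inner product, then that law is uniform~\cite{JP}. Their theorem takes the number of features as known; see Ref.~\cite{MN} for related rigidity results. At the other extreme, Th\"ale and Tuchel showed that every atomless law on $[0,\infty)$ with $0$ in its support is the distance distribution of some metric space~\cite{TT}. Their spaces need not be Euclidean, and so carry no linear features. We know of no result that prescribes the histogram and the spectrum together.

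In this Letter we show that the familiar constraint is the only one. We then examine two ways of recovering more information: assuming that the weights have a regular density, and requiring the fit to hold in each row. In both cases we determine exactly which numbers of features remain possible. The proofs are in the appendices.

\emph{The model and its observables.}
Following Ref.~\cite{FN}, we take $T$ observations of $N$ variables,
\begin{equation}\label{eq:model}
\mathbf X=\mathbf U\mathbf V+\sigma\mathbf R ,
\end{equation}
where $\mathbf U$, $\mathbf V$ and $\mathbf R$ are independent, and $\mathbf U$ and $\mathbf R$ have i.i.d.\ standard Gaussian entries. Our only change is that the columns $v_1,\dots,v_N$ of $\mathbf V$, the \emph{loadings}, are i.i.d.\ with an arbitrary law. They lie in a Euclidean space or in $\ell^2$, and are nonzero if $\sigma=0$. The \emph{Gaussian model} of Ref.~\cite{FN} has $v_p\sim\mathcal N(0,\sigma_V^2\mathbf I_m)$.

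Given $\mathbf V$, distinct variables $p$ and $q$ have true correlation
\begin{equation}
\rho_{pq}=x_p\cdot x_q,\qquad x_p=\frac{v_p}{\sqrt{|v_p|^2+\sigma^2}} .
\end{equation}
A model is thus specified by the law of $x$. This can be any law on the unit sphere if $\sigma=0$, and any law on the open unit ball if $\sigma>0$. A prime on a random variable denotes an independent copy, and $\rho=x\cdot x'$.

We call the eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ of $\Lambda=\E\,xx^{\mathsf T}$ the \emph{latent spectrum}. The number $d\le\infty$ of nonzero $\lambda_i$ is the number of features that the model uses. These objects are the limits of the two plots above. Let $\mathbf c$ be the matrix of empirical correlations $c_{pq}$, the cosines of the angles between columns of $\mathbf X$. As $N,T\to\infty$ in any proportion, the histogram of the $c_{pq}$ converges to the law of $\rho$, and the $i$th largest eigenvalue of $\mathbf c/N$ converges to $\lambda_i$ (Appendix~\ref{app:limit}). By definition,
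\begin{equation}\label{eq:sumrule}
\sum_i\lambda_i=\E|x|^2\le1,\qquad \sum_i\lambda_i^2=\E\rho^2 ,
\end{equation}
and the first sum equals $1$ exactly when $\sigma=0$.

A fitted $m$ need not be an integer, so we use Eq.~\eqref{eq:beta} for all real $m>1$, and let $\beta_1$ be the law of a random sign. We write $B_m$ for a variable with law $\beta_m$, and set $B_\infty=0$. Then $\E B_m^2=1/m$.

\emph{Spectra compatible with a Beta density.}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $m\ge1$ be real, and let $\lambda_1\ge\lambda_2\ge\dots\ge0$ satisfy $\sum_i\lambda_i\le1$. There is a model with latent spectrum $(\lambda_i)$ and $\rho\sim\beta_m$ if and only if
\begin{equation}\label{eq:main}
\sum_i\lambda_i^2=\frac1m .
\end{equation}
\end{theorem}

For example, a perfectly flat histogram can come from three equal features, with spectrum $(\frac13,\frac13,\frac13)$. It can also come from the infinite spectrum $(\frac12,\frac14,\frac18,\dots)$, or from a single feature with $\lambda_1=3^{-1/2}$ plus noise. The power law $\lambda_i=6/(\pi i)^2$ is compatible with $\beta_{5/2}$.

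The theorem also lists the possible numbers of features for $m>1$. Without noise, the Cauchy--Schwarz inequality gives $d\ge m$. Every finite $d\ge m$ occurs, because $\sum_i\lambda_i^2$ takes all values in $[1/d,1)$ on positive spectra of sum $1$. Geometric spectra give $d=\infty$. With noise, every $d\ge1$ occurs: take $\lambda_1$ close to $m^{-1/2}$ and the other eigenvalues small.

The proof (Appendix~\ref{app:main}) adds one feature at a time. Suppose that $z$ is a random unit vector with $z\cdot z'\sim\beta_n$, and put $x=(t,\sqrt{1-t^2}\,z)$ with $t$ independent of $z$. Then
\begin{equation}\label{eq:step}
x\cdot x'\ \sim\ tt'+\sqrt{(1-t^2)(1-t'^2)}\,B_n ,
\end{equation}
whatever the actual dimension of $z$. The right side is the convolution of $t$ with $t'$ on the sphere in a space of formal dimension $n+1$~\cite{Bochner,Bingham}. Convolution roots on spheres are in general signed functions~\cite{Ziegel}. We show that each $\beta_m$ with $m\le n+1$ has a root that is a probability law. This lets the new feature carry any share $\E t^2\ge1/(n+1)$ of the variance. That inequality holds automatically when the new feature is the strongest one, so every spectrum can be reached.

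Finite sampling and noise do not remove the ambiguity. In the Gaussian model, $x=Au$, where $u$ is uniform on the sphere of $\mathbb R^m$ and $A=|v|/\sqrt{|v|^2+\sigma^2}$ is independent of $u$. Hence $\rho\sim AA'B_m$. Replace $u$ by any of the vectors from Theorem~\ref{thm:main} with the same $m$. The law of $\rho$ does not change, while the latent spectrum becomes $(\lambda_i\,\E A^2)$. Given $\mathbf V$, the law of $c_{pq}$ depends only on $\rho_{pq}$ and $T$. Therefore \emph{each empirical correlation has exactly the same law as in the Gaussian model, for every $T$}. If $\sum_i\lambda_i=1$, the law of $|v|$, and hence the signal-to-noise ratio, is unchanged as well.

\emph{Number of features at a given regularity.}
Theorem~\ref{thm:main} puts no restriction on how strongly the loadings may concentrate. The next result gives the exact amount of concentration needed to hide a given number of features.

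\begin{theorem}\label{thm:Lp}
Let $m>1$ and $1<\tau<\infty$ be real, and let $d\ge2$ be an integer. There is a law on the unit sphere of $\mathbb R^d$ with a density in $L^\tau$ and with $\rho\sim\beta_m$ if and only if
\begin{equation}\label{eq:Lp}
d=m\qquad\text{or}\qquad m<d<1+\frac{\tau\,(m-1)}{2(\tau-1)} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:Lp}. For $\tau\ge2$ the second range is empty. Thus, without noise, an exact fit does count the features if the density of $x$ is square integrable, and $x$ is then uniform by Ref.~\cite{JP}. As $\tau$ decreases to $1$, the possible number of extra features grows without bound.

\emph{Densities of individual rows.}
The size of the fluctuations of the histogram carries further information. Suppose that $\rho\sim\beta_m$ with $m>1$. Let $F$ be the distribution function of $\beta_m$, and let $F_N$ be the empirical distribution function of the $\rho_{pq}$ with $p<q$. The function $F_x(s)=\Prob(x\cdot x'\le s\mid x)$ describes a single row. Hoeffding's variance formula~\cite{Hoeffding} gives
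\begin{equation}\label{eq:cvm}
\E\int(F_N-F)^2\,dF=\frac{\frac13+4(N-2)\Delta}{N(N-1)},\qquad
\Delta=\E\int(F_x-F)^2\,dF .
\end{equation}
The root mean square error of the fit is therefore of order $N^{-1/2}$ if $\Delta>0$, and of order $N^{-1}$ if $\Delta=0$. In the second case almost every row has the law $\beta_m$, and we call the model \emph{row uniform}. We use the same term for $m=1$. The noiseless Gaussian model is row uniform.

\begin{theorem}\label{thm:rows}
A row-uniform model with parameter $m\ge1$ and exactly $d$ features exists if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $d=m\in\{1,2\}$;
\item[(ii)] $m\ge3$ is an integer and $m\le d<\infty$;
\item[(iii)] $m>2$ is real and $d=\infty$.
\end{enumerate}
All such models have $\sigma=0$.
\end{theorem}

Even this stronger test certifies that there are $m$ features only when $m=1$ or $m=2$. When it is passed with a noninteger $m$, it certifies that there are infinitely many.

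For finite $d$, Theorem~\ref{thm:rows} is a translation of known geometric measure theory. Row-uniform laws are the spherical sections of conical $m$-uniform measures. The restrictions on these are due to Marstrand and Preiss~\cite{Marstrand,Preiss}, and the examples in (ii) to Kowalski, Preiss and Nimer~\cite{KP,Nimer}. Our contribution is the construction for noninteger $m$ in (iii), which completes the list. Appendix~\ref{app:rows} proves the whole theorem.

\emph{Discussion.}
Within the Gaussian model, the histogram identifies $m$, as Ref.~\cite{FN} states. Our results show that the quality of the limiting fit cannot by itself justify that model. For general loadings the fitted parameter is $1/\sum_i\lambda_i^2$, which in noiseless data is the participation ratio. Agreement in all higher moments adds nothing about the latent spectrum. A prediction of the eigenvalues from a Beta fit is therefore a test of the assumed law of the loadings, and the two plots should be checked separately.

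Two limitations should be noted. First, our noiseless examples with $m<d<\infty$ have no bounded density, and Theorem~\ref{thm:Lp} shows that an exact fit requires this. However, a slight smoothing changes the spectrum and any fixed binning of the histogram arbitrarily little, so smoothness alone does not help at finite resolution. Second, the results concern the distribution of the correlations. The exact list of all $N(N-1)/2$ values holds much more information, even without labels~\cite{BK}.

It remains open whether the histogram determines the whole spectrum when the loadings are Gaussian with an unknown, anisotropic covariance. We also do not know which spectra row-uniform models can have.

\appendix

\section{Limits of the histogram and of the eigenvalues}\label{app:limit}

Given $\mathbf V$, the law of large numbers gives $c_{12}\to\rho_{12}$ as $T\to\infty$. By bounded convergence, $\epsilon_T=\E(c_{12}-\rho_{12})^2\to0$. Let $\mathbf G=(x_p\cdot x_q)_{p,q\le N}$. In the Hilbert--Schmidt norm,
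\begin{equation}
\E\Big\|\frac{\mathbf c-\mathbf G}{N}\Big\|^2\le\epsilon_T+\frac1N,\qquad
\E\Big\|\frac1N\sum_px_px_p^{\mathsf T}-\Lambda\Big\|^2\le\frac1N .
\end{equation}
The operators $\mathbf G$ and $\sum_px_px_p^{\mathsf T}$ have the same nonzero eigenvalues. By Weyl's inequality, the $i$th eigenvalue of $\mathbf c/N$ tends to $\lambda_i$ in probability.

For a Lipschitz function $f$, the averages of $f(c_{pq})$ and $f(\rho_{pq})$ over $p<q$ differ by $O(\epsilon_T^{1/2})$ in mean. The second average has mean $\E f(\rho)$ and variance $O(1/N)$, since disjoint pairs are independent. So the histogram converges weakly, in probability, to the law of $\rho$.

\section{Construction of a model with a prescribed spectrum}\label{app:main}

Equation~\eqref{eq:main} is necessary by Eq.~\eqref{eq:sumrule}. Here we prove that it is sufficient.

\subsection{Preliminaries: Gegenbauer coefficients of the Beta density}

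Write $(a)_j=a(a+1)\cdots(a+j-1)$. The Beta integral gives
\begin{equation}\label{eq:moments}
\E B_m^{2j}=\frac{(\frac12)_j}{(\frac m2)_j},\qquad
\E(1-B_m^2)^j=\frac{(\frac{m-1}2)_j}{(\frac m2)_j}.
\end{equation}
Fix a real $D\ge2$. Let $P_k$ be the orthogonal polynomials of $\beta_D$, normalized by $P_k(1)=1$. These are Gegenbauer polynomials of index $D/2-1$, or Chebyshev polynomials if $D=2$. The polynomial $P_k$ has the parity of $k$, and $P_2(s)=(Ds^2-1)/(D-1)$. A law on $[-1,1]$ is determined by the means of the $P_k$. We use three classical identities~\cite{AAR}:
\begin{gather}
P_{2j}(s)={}_2F_1\big(-j,\,j+\tfrac D2-1;\,\tfrac{D-1}2;\,1-s^2\big),\label{eq:hyper}\\
\E P_k\Big(st+\sqrt{(1-s^2)(1-t^2)}\,B_{D-1}\Big)=P_k(s)P_k(t),\label{eq:product}\\
\E\big[H_r(B_D)P_k(B_D)\big]=r^k,\qquad H_r(s)=\frac{1-r^2}{(1-2rs+r^2)^{D/2}}.\label{eq:poisson}
\end{gather}
Here $s,t\in[-1,1]$ and $0\le r<1$. Equation~\eqref{eq:product} is Gegenbauer's product formula, and $H_r$ is the Poisson kernel.

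The Pfaff--Saalsch\"utz identity~\cite{AAR} states that
\begin{equation}
{}_3F_2(-j,a,b;\,c,1+a+b-c-j;\,1)=\frac{(c-a)_j(c-b)_j}{(c)_j(c-a-b)_j}.
\end{equation}
By Eqs.~\eqref{eq:moments} and \eqref{eq:hyper}, $\E P_{2j}(B_m)$ is the left side with $a=j+\frac D2-1$, $b=\frac{m-1}2$ and $c=\frac{D-1}2$, for which $1+a+b-c-j=\frac m2$. Since $(c-a)_j=(-1)^j(\frac12)_j$ and $(c-a-b)_j=(-1)^j(\frac m2)_j$, we obtain
\begin{equation}\label{eq:gamma}
\gamma_j\equiv\E P_{2j}(B_m)=\frac{(\frac{D-m}2)_j}{(\frac{D-1}2)_j}\cdot\frac{(\frac12)_j}{(\frac m2)_j}.
\end{equation}

\subsection{Square root of a Beta variable}

We need the classical fact that the logarithm of a Beta variable is infinitely divisible, in the following form.

\begin{lemma}\label{lem:root}
For $a,\delta>0$ there is a random variable $W_{a,\delta}\in(0,1)$ with $\E W_{a,\delta}^j=[(a)_j/(a+\delta)_j]^{1/2}$ for all integers $j\ge0$.
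\end{lemma}

\emph{Proof.} Let $L$ be the sum of the points of a Poisson process on $(0,\infty)$ with intensity
\begin{equation}
\nu(du)=\frac{e^{-au}(1-e^{-\delta u})}{2u(1-e^{-u})}\,du .
\end{equation}
This measure has infinite mass and a finite first moment, so $0<L<\infty$ almost surely. By Campbell's formula and Frullani's integral,
\begin{align}
-\log\E e^{-jL}&=\int_0^\infty(1-e^{-ju})\,\nu(du)
=\frac12\sum_{i=0}^{j-1}\int_0^\infty\frac{e^{-(a+i)u}-e^{-(a+\delta+i)u}}{u}\,du\nonumber\\
&=\frac12\log\frac{(a+\delta)_j}{(a)_j}.
\end{align}
Take $W_{a,\delta}=e^{-L}$. \hfill$\square$

\subsection{Adding one feature}

\begin{lemma}\label{lem:step}
Let $n\in[1,\infty]$ and $\ell\in(0,1]$ satisfy $\ell\ge1/(n+1)$, and define $m$ by
\begin{equation}\label{eq:mrec}
\frac1m=\ell^2+\frac{(1-\ell)^2}{n}.
\end{equation}
There is a symmetric random variable $t\in[-1,1]$ with $\E t^2=\ell$ such that
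\begin{equation}
Y=tt'+\sqrt{(1-t^2)(1-t'^2)}\,B_n\ \sim\ \beta_m
\end{equation}
when $t$, $t'$ and $B_n$ are independent. If $\ell<1$, then $|t|<1$ almost surely.
\end{lemma}

\emph{Proof.} If $\ell=1$, then $m=1$ and we take a random sign. Otherwise $m>1$, and we put $\delta=(m-1)/2$.

If $n=\infty$, let $t$ be $W_{1/2,\delta}^{1/2}$ times an independent random sign. By Eq.~\eqref{eq:moments}, $Y=tt'$ has the moments of $B_m$. Also $\E t^2=m^{-1/2}=\ell$.

If $n<\infty$, put $D=n+1$. Equation~\eqref{eq:mrec} can be rewritten as
\begin{equation}\label{eq:gamma1}
\gamma_1=\frac{D/m-1}{D-1}=\Big(\frac{D\ell-1}{D-1}\Big)^2 ,
\end{equation}
so $m\le D$. If $m=D$, let $r=0$. If $m<D$, let
\begin{equation}\label{eq:r}
r=\big(W_{(D-m)/2,\,\delta}\;W_{1/2,\,\delta}\big)^{1/2},
\end{equation}
with independent factors. In both cases $0\le r<1$, and Eq.~\eqref{eq:gamma} and Lemma~\ref{lem:root} give $\E r^{2j}=\sqrt{\gamma_j}$.

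Let $t$ have density
\begin{equation}\label{eq:f}
f(s)=\tfrac12\,\E\big[H_r(s)+H_r(-s)\big]
\end{equation}
with respect to $\beta_D$, the mean being over $r$. By Eq.~\eqref{eq:poisson}, this is a symmetric probability density, and $\E P_{2j}(t)=\sqrt{\gamma_j}$. Equation~\eqref{eq:product} gives $\E P_k(Y)=[\E P_k(t)]^2$. This equals $\gamma_j$ for $k=2j$ and vanishes for odd $k$. Hence $Y\sim\beta_m$.

Finally, $(D\,\E t^2-1)/(D-1)=\E P_2(t)=\sqrt{\gamma_1}$. Since $D\ell\ge1$, Eq.~\eqref{eq:gamma1} gives $\E t^2=\ell$. \hfill$\square$

\subsection{Adding all features}

Let $(\lambda_i)$ be as in Theorem~\ref{thm:main}, satisfying Eq.~\eqref{eq:main}, with $d\le\infty$ nonzero terms. Define
\begin{equation}
s_k=1-\sum_{i<k}\lambda_i,\qquad w_k=\sum_{i\ge k}\lambda_i^2 .
\end{equation}
For each integer $1\le k\le d$, put $\ell_k=\lambda_k/s_k$ and $m_k=s_k^2/w_k$. If $d$ is finite, put $m_{d+1}=\infty$. Since $\sum_{i\ge k}\lambda_i\le s_k$, we have $0<\ell_k\le1$ and $m_k\ge1$. Also $m_1=m$. Dividing $w_k=\lambda_k^2+w_{k+1}$ by $s_k^2$ gives
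\begin{equation}
\frac1{m_k}=\ell_k^2+\frac{(1-\ell_k)^2}{m_{k+1}} .
\end{equation}
The eigenvalues are decreasing, so $w_{k+1}\le\lambda_ks_{k+1}$. For $k<d$ this yields
\begin{equation}
m_{k+1}+1\ \ge\ \frac{s_{k+1}}{\lambda_k}+1=\frac1{\ell_k},
\end{equation}
and for $k=d$ the inequality is trivial. Lemma~\ref{lem:step} therefore applies with $(n,\ell)=(m_{k+1},\ell_k)$. Take the resulting variables $t_k$ to be independent, and define the coordinates of $x$ by
\begin{equation}
x^{(k)}=y_{k-1}t_k,\qquad y_k=\prod_{i\le k}\sqrt{1-t_i^2},\qquad y_0=1 .
\end{equation}
We check three properties.

\emph{Spectrum.} We have $\E y_k^2=\prod_{i\le k}(1-\ell_i)=s_{k+1}$, so $\E(x^{(k)})^2=s_k\ell_k=\lambda_k$. For $i<k$, the symmetry of $t_k$ gives $\E x^{(i)}x^{(k)}=0$. Thus $\Lambda=\operatorname{diag}(\lambda_i)$.

\emph{Norm.} The sum $\sum_k(x^{(k)})^2$ telescopes to $|x|^2=1-y^2$, where $y=y_d$ if $d$ is finite and $y=\lim_k y_k$ otherwise. Moreover $\E y^2=1-\sum_i\lambda_i$. If $\sum_i\lambda_i=1$, then $|x|=1$ almost surely, and we take $\sigma=0$ and $v=x$. If $\sum_i\lambda_i<1$, then every $\ell_k<1$, so all factors of $y$ are almost surely positive. If $d=\infty$, the event $y>0$ agrees almost surely with a tail event, and it has positive probability. Hence $y>0$ almost surely in all cases. We take any $\sigma>0$ and $v=\sigma x/y$.

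\emph{Correlations.} For each integer $0\le K\le d$,
\begin{equation}\label{eq:induction}
\sum_{k\le K}x^{(k)}x'^{(k)}+y_Ky_K'B_{m_{K+1}}\ \sim\ \beta_m ,
\end{equation}
where $B_{m_{K+1}}$ is independent of the other variables. For $K=0$ this is trivial. To pass from $K-1$ to $K$, use Lemma~\ref{lem:step} to replace $B_{m_K}$ by $t_Kt_K'+\sqrt{(1-t_K^2)(1-t_K'^2)}\,B_{m_{K+1}}$. The last term in Eq.~\eqref{eq:induction} has mean square $w_{K+1}$. This is zero at $K=d$ if $d$ is finite, and tends to zero otherwise. Hence $x\cdot x'\sim\beta_m$, which proves Theorem~\ref{thm:main}.

\section{Integrability of the density of the loadings}\label{app:Lp}

We prove Theorem~\ref{thm:Lp}. Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. Norms and inner products of functions refer to $\omega$. Put $\tau^*=\tau/(\tau-1)$. The upper bound on $d$ in Eq.~\eqref{eq:Lp} is equivalent to
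\begin{equation}\label{eq:kappa}
\kappa\equiv\frac{d-1}{\tau^*}<\frac{m-1}2 .
\end{equation}

\subsection{Necessity}

Let $x$ have density $f\in L^\tau$, with $\rho\sim\beta_m$. Equation~\eqref{eq:sumrule} gives $d\ge m$. Let $Q_\epsilon$ be the integral operator with kernel $\mathbf 1\{|x-x'|<\epsilon\}$. Since $|x-x'|^2=2-2\rho$,
\begin{equation}\label{eq:edge}
\langle f,Q_\epsilon f\rangle=\Prob(B_m>1-\epsilon^2/2)=(C_m+o(1))\,\epsilon^{m-1}
\end{equation}
as $\epsilon\to0$, with $0<C_m<\infty$.

Let $\omega_\epsilon\asymp\epsilon^{d-1}$ be the measure of a cap of radius $\epsilon$. The norm of $Q_\epsilon$ is at most $1$ from $L^1$ to $L^\infty$, and at most $\omega_\epsilon$ on $L^2$. If $\tau\ge2$, then $f\in L^2$, so $\epsilon^{m-1}=O(\epsilon^{d-1})$ and $d=m$.

If $\tau<2$, the Riesz--Thorin theorem bounds the norm of $Q_\epsilon$ from $L^\tau$ to $L^{\tau^*}$ by $\omega_\epsilon^{2/\tau^*}$. Split $f=f_0+f_1$ with $f_0=f\mathbf 1\{f\le M\}$. Then
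\begin{equation}
\langle f,Q_\epsilon f\rangle\le2\langle f,Q_\epsilon f_0\rangle+\langle f_1,Q_\epsilon f_1\rangle
\le2M\omega_\epsilon+\omega_\epsilon^{2/\tau^*}\|f_1\|_\tau^2 .
\end{equation}
Here $2/\tau^*<1$, and $\|f_1\|_\tau\to0$ as $M\to\infty$. The left side is therefore $o(\epsilon^{2\kappa})$. Comparison with Eq.~\eqref{eq:edge} gives Eq.~\eqref{eq:kappa}.

\subsection{Sufficiency}

If $d=m$, take the uniform law. If $m<d$ and Eq.~\eqref{eq:kappa} holds, define $r$ and $t$ by Eqs.~\eqref{eq:r} and \eqref{eq:f} with $D=d$. Let $z$ be uniform on the unit sphere of $\mathbb R^{d-1}$, independently of $t$, and put $x=(t,\sqrt{1-t^2}\,z)$. The proof of Lemma~\ref{lem:step} gives $\rho\sim\beta_m$. The density of $x$ with respect to $\omega$ is the function $f$ of Eq.~\eqref{eq:f}, evaluated at the first coordinate.

We have $\|H_r\|_1=1$ and $\|H_r\|_\infty=(1+r)/(1-r)^{d-1}\le2^d(1-r^2)^{1-d}$. It follows that $\|H_r\|_\tau\le\|H_r\|_\infty^{1/\tau^*}\le2^d(1-r^2)^{-\kappa}$. By Minkowski's inequality,
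\begin{equation}
\|f\|_\tau\le2^d\,\E(1-r^2)^{-\kappa}=2^d\sum_{j\ge0}\frac{(\kappa)_j}{j!}\sqrt{\gamma_j}.
\end{equation}
Equation~\eqref{eq:gamma} gives $\gamma_j\asymp j^{1-m}$, so the terms are of order $j^{\kappa-1-(m-1)/2}$. The series converges by Eq.~\eqref{eq:kappa}.

\section{Row-uniform models}\label{app:rows}

\subsection{Fluctuations of the histogram}

Each indicator $\mathbf 1\{\rho_{pq}\le s\}$ has variance $F(s)(1-F(s))$. It has covariance $\E(F_x(s)-F(s))^2$ with each of the $2(N-2)$ indicators that share one index with it, and it is independent of each of the others. Since $\int F(1-F)\,dF=1/6$, Eq.~\eqref{eq:cvm} follows. By right continuity, $\Delta=0$ exactly when $F_x=F$ for almost every $x$.

\subsection{Restrictions on $m$ and $d$}

Let $\mu$ be the law of $x$ in a row-uniform model, and let $S$ be its support. The law of $x\cdot x'$ is weakly continuous in $x$, so it equals $\beta_m$ for every $x\in S$. The support of $\beta_m$ contains $1$, which forces $|x|=1$ on $S$. Thus $\sigma=0$ and $d\ge m$. If $m=1$, then $x'=\pm x$ and $d=1$.

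Let $m>1$. By Eq.~\eqref{eq:edge}, all balls of radius $\epsilon$ centered on $S$ have the same positive mass, $(C_m+o(1))\epsilon^{m-1}$. Hence $S$ is totally bounded, and so compact. For $x\in S$, the set $\{x\cdot z:z\in S\}$ is closed and has full $\beta_m$ measure, so it contains $0$. Thus $S$ contains orthogonal unit vectors $x$ and $z$. A trace argument, which goes back to Preiss~\cite{Preiss}, now gives
\begin{equation}
\frac2m=x\cdot\Lambda x+z\cdot\Lambda z\le\Tr\Lambda=1 .
\end{equation}
So $m\ge2$. If $m=2$, then $\Lambda$ vanishes on the orthogonal complement of $x$ and $z$, and $d=2$.

Marstrand's theorem~\cite{Marstrand,Mattila} concerns a Radon measure on a finite-dimensional Euclidean space. It states that if the mass of the ball of radius $\epsilon$ about $x$, divided by $\epsilon^\alpha$, has a positive finite limit as $\epsilon\to0$ for a set of $x$ of positive measure, then $\alpha$ is an integer. Taking $\alpha=m-1$ shows that $m$ is an integer whenever $d<\infty$. This proves that the conditions in Theorem~\ref{thm:rows} are necessary.

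\subsection{Reduction to $2<m\le3$, and the case $m=3$}

Uniform laws give case (i). Suppose that $z$ is row uniform with parameter $n$, and let $t\sim\beta_{n+1}$ be independent of it. Put $x=(t,\sqrt{1-t^2}\,z)$. By Eq.~\eqref{eq:product} with $D=n+1$,
\begin{equation}
\E[P_k(x\cdot x')\mid t,z]=P_k(t)\,\E P_k(t')=0,\qquad k\ge1 .
\end{equation}
So $x$ is row uniform with parameter $n+1$, and it has one more feature than $z$. It therefore suffices to treat $m=3$ with $3\le d\le\infty$, and $2<m<3$ with $d=\infty$.

For $m=3$, let $e_i$ be independent random signs, and let $u$ be an independent uniform unit vector in $\mathbb R^3$. For $K\ge0$, put
\begin{equation}
x=\big(2^{-1/2}e_1,\dots,2^{-K/2}e_K,\,2^{-K/2}u\big).
\end{equation}
Given $x$, the variable $x\cdot x'=\sum_{i\le K}2^{-i}e_ie_i'+2^{-K}u\cdot u'$ is uniform on $[-1,1]$, because $u\cdot u'$ is. This model has $d=K+3$. It is the spherical section of the Kowalski--Preiss cone for $K=1$~\cite{KP}, and of Nimer's cones for $K\ge2$~\cite{Nimer}. Taking $K=\infty$ and omitting $u$ gives $d=\infty$.

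\subsection{The case $2<m<3$}

Define a continuous $2\pi$-periodic function by
\begin{equation}
\phi_*(\theta)=F^{-1}(1-|\theta|/\pi),\qquad|\theta|\le\pi ,
\end{equation}
where $F$ is regarded as a bijection from $[-1,1]$ to $[0,1]$. For uniform $\theta$, $\phi_*(\theta)$ has law $\beta_m$. We will show that its cosine coefficients $a_j^*$ are nonnegative. By Fej\'er's theorem they then sum to $\phi_*(0)=1$. The unit vectors
\begin{equation}
x(\theta)=\Big(\sqrt{a_j^*}\cos j\theta,\ \sqrt{a_j^*}\sin j\theta\Big)_{j}
\end{equation}
satisfy $x(\theta)\cdot x(\theta')=\phi_*(\theta-\theta')$. So a uniform $\theta$ gives a row-uniform model, and $d=\infty$ because $m$ is not an integer.

To prove nonnegativity, we obtain $\phi_*$ as a limit of periodic orbits of a nonlinear oscillator. Put $\eta=3-m\in(0,1)$ and
\begin{equation}
g(s)=s(1-s^2)^{\eta-1}=\sum_{i\ge0}\frac{(1-\eta)_i}{i!}\,s^{2i+1}.
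\end{equation}
The Taylor coefficients are nonnegative, and the first is $1$. Fix $0<b<1$. Let $\mathcal K$ be the set of functions $\phi(\theta)=\sum_{j\text{ odd}}a_j\cos j\theta$ such that
\begin{equation}\label{eq:K}
a_j\ge0,\qquad\sum_ja_j=b,\qquad\phi(\theta)\ge b\Big(1-\frac{2|\theta|}\pi\Big)\ \text{ for }|\theta|\le\frac\pi2 .
\end{equation}
It contains $b\cos\theta$. It is a closed convex subset of the Banach algebra of absolutely convergent cosine series, with norm $\sum_j|a_j|$. The last condition in Eq.~\eqref{eq:K} gives
\begin{equation}
a_1=\frac2\pi\int_{-\pi/2}^{\pi/2}\phi(\theta)\cos\theta\,d\theta\ \ge\ \frac{8b}{\pi^2}.
\end{equation}

For $\phi\in\mathcal K$, the power series for $g(\phi)$ converges in this algebra, uniformly on $\mathcal K$. Odd powers of $\phi$ contain only odd harmonics, with nonnegative coefficients. Hence $g(\phi)=\sum_{j\text{ odd}}g_j\cos j\theta$, with $g_j\ge a_j$ and $\sum_jg_j=g(b)$. Define
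\begin{equation}
(\Phi\phi)(\theta)=\frac bZ\sum_{j\text{ odd}}\frac{g_j}{j^2}\cos j\theta,\qquad
Z=\sum_{j\text{ odd}}\frac{g_j}{j^2}\ \ge\ \frac{8b}{\pi^2}.
\end{equation}
The function $\Phi\phi$ has second derivative $-(b/Z)g(\phi)$, so it is concave on $[-\pi/2,\pi/2]$. It equals $b$ at $0$ and vanishes at $\pm\pi/2$. It therefore satisfies Eq.~\eqref{eq:K}, and $\Phi$ maps $\mathcal K$ continuously into itself. The $j$th coefficient of $\Phi\phi$ is at most $\pi^2g(b)/(8j^2)$, so the image is relatively compact. By Schauder's theorem, $\Phi$ has a fixed point $\phi_b$.

With dots denoting derivatives in $\theta$, the fixed point satisfies $\ddot\phi_b=-Cg(\phi_b)$ for some $C>0$, with $\phi_b(0)=b$ and $\dot\phi_b(0)=0$. It is positive, and hence strictly concave, on $(-\pi/2,\pi/2)$. Since $\phi_b(\pi-\theta)=-\phi_b(\theta)$, it decreases strictly from $b$ to $-b$ on $[0,\pi]$. Conservation of energy gives
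\begin{equation}
\dot\phi_b^2=\frac C\eta\Big[(1-\phi_b^2)^\eta-(1-b^2)^\eta\Big].
\end{equation}
For uniform $\theta$, the variable $\phi_b(\theta)/b$ therefore has a density on $(-1,1)$ proportional to
\begin{equation}
\big[(1-b^2s^2)^\eta-(1-b^2)^\eta\big]^{-1/2}\ \le\ \big[\eta b^2(1-s^2)\big]^{-1/2}.
\end{equation}
The inequality holds because $u^\eta$ has derivative at least $\eta$ on $(0,1]$. As $b\to1$, the left side tends to $(1-s^2)^{(m-3)/2}$. By dominated convergence, the law of $\phi_b(\theta)$ tends to $\beta_m$.

For fixed $0<\theta<\pi$, the number $\phi_b(\theta)$ is the $(1-\theta/\pi)$ quantile of this law. Since $F$ is continuous and strictly increasing, $\phi_b(\theta)\to\phi_*(\theta)$. By bounded convergence, each $a_j^*$ is a limit of nonnegative cosine coefficients of $\phi_b$. This completes the proof of Theorem~\ref{thm:rows}.

\end{document}
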